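# Approximation Thresholds for Product Framing with Type-Dependent Choice

Claude

*Autonomous unpublished manuscript*

We determine how well product framing can be approximated when consumers who view different numbers of pages follow different choice models. Gallego, Li, Truong and Wang showed that a truncation algorithm, which optimizes for one consumer type, earns 1/3 of the optimal revenue under four assumptions. These are that types who view more pages bring at least as much revenue from the same assortment, the optimal revenue per page is nonincreasing, each type's assortment problem is tractable, and the page count has increasing failure rate. We prove that no polynomial-time algorithm guarantees a larger constant unless P = NP. This holds even if each type follows an explicit random utility model whose capacitated assortment problem can be solved exactly in polynomial time for every revenue vector.

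Under the first three assumptions and P ≠ NP, we also find the best ratio for every fixed page-count distribution. Truncation always attains it. Its worst-case value is 0.3178… over distributions that are new better than used in expectation, and $1/(1+1/2+\cdots+1/m)$ over all distributions on $m$ pages. If consumers who view more pages are instead less likely to buy, no constant ratio is possible, even when the other three assumptions hold.

## 1. Introduction

How far a consumer browses is related to what she will buy. A visitor who opens five pages of results may be more determined than one who opens a single page, or she may be harder to please. The retailer must commit to one display before learning which of them has arrived.

Gallego, Li, Truong and Wang (2020), henceforth GLTW, study this problem in their type-dependent model of product framing. Their algorithm TRUNC picks a page count $y$ and displays the best assortment for consumers who view exactly $y$ pages. They prove that it earns at least a third of the revenue of a clairvoyant retailer who observes each consumer's page count.

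There appears to be much room for improvement. TRUNC does not order the products it selects, and it never combines assortments designed for different types. Its analysis counts no revenue from consumers who stop before page $y$, and its benchmark may be far above the true optimum. We show that none of this can be turned into a better worst-case guarantee.

### 1.1. Model Overview

Products are placed on $m$ pages with $p$ slots each. A consumer views the first $X$ pages, where $X$ is random, and chooses among the products she has seen. Her choice model depends on $X$, which is called her *type*. Borrowing GLTW's terms, we call the types *keen* if every purchase probability is nondecreasing in $X$, and *picky* if every purchase probability is nonincreasing in $X$.

GLTW assume that the assortment problem of each single type can be solved. A lower bound must therefore locate the difficulty in the coordination of types. In our hard instances, each type divides the products into categories of bounded size, and each consumer buys the cheapest displayed product that she finds acceptable within one category. Different types divide the products differently.

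### 1.2. Results and Implications for Retailers

We say that a class of instances has *threshold* $\rho$ if a polynomial-time algorithm always earns a fraction $\rho$ of the optimal revenue and, unless P = NP, none always earns $\rho+\epsilon$ for any fixed $\epsilon>0$. The four assumptions listed in the abstract are called B1 to B4 and are stated in Section 3.1.

- Under B1 to B4, the threshold is exactly $1/3$. The hardness holds with keen types, a truncated geometric page count, and a number of pages that depends only on $\epsilon$. If the number of pages may grow, it also holds for every fixed page size, including $p=1$.
- Under B1 to B3, the threshold for any fixed distribution of $X$ is $1/\Gamma(X)$, where
$$\Gamma(X)=\sum_{x=1}^m \frac{x\,\mathbf P[X=x]}{\max_{y\le x}\,y\,\mathbf P[X\ge y]}.$$
TRUNC attains this ratio. With two equally likely page counts, it is $2/3$.
- Under B1 to B3, the threshold over distributions that are new better than used in expectation (NBUE) is $1/z^*=0.3178\ldots$, where $z^*>1$ solves $z=2+\ln z$. Over all distributions on $m$ pages it is $1/H_m$, where $H_m=\sum_{x=1}^m 1/x$.
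- For picky types under B2 to B4, no constant ratio is possible unless P = NP. We give the exact threshold when one page can hold all the products.

For a retailer, being able to optimize perfectly for each segment does not guarantee more than designing the display for one well-chosen segment. A better guarantee requires more structure in the choice models. The direction of the dependence also matters: keenness permits a constant guarantee under B2 to B4, and pickiness does not.

## 2. Literature Review

### 2.1. Relation to Assortment Optimization

Most guarantees for framing assume that all consumers share one choice model. Davis, Topaloglu and Williamson (2015) obtain a ratio of $1/2$ for a problem that corresponds to a uniform page count. GLTW obtain $6/\pi^2$ for NBUE page counts. El Housni and Udwani (2023) allow arbitrary browsing patterns and lose a logarithmic factor. All three use a subroutine for capacitated assortment optimization. Aouad and Segev (2021) give an approximation scheme for a display problem under the multinomial logit (MNL) model.

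The closest work to ours is Section 6 of GLTW, which proves the $1/3$ guarantee. To our knowledge, it has been neither improved nor matched by a hardness result. GLTW's reduction from 2-PARTITION rules out exact optimization, but not an approximation scheme.

Asadpour, Niazadeh, Saberi and Shameli (2023) allow type-dependent monotone submodular objectives and obtain a tight ratio of $1-1/e$. Their hardness is already present with a single type. In a cascade model, Chen, Li and Yang (2020) obtain $1/e$ of the clairvoyant revenue under increasing failure rate, and show that no ranking guarantees more than $1/2$ of it. A bound of that kind concerns the benchmark. Ours concerns the true optimum.

### 2.2. Relation to Hardness of Approximation

Assortment optimization is hard to approximate under general ranking-based models (Aouad, Farias, Levi and Segev 2018) and under mixtures of many MNL models (Désir, Goyal and Zhang 2022). Those results exclude every constant ratio, so they cannot apply under B1 to B4.

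Our reduction uses three known ideas. From Aouad et al. (2018) we take geometrically spaced prices, consumer masses inversely proportional to price, and conflicts enforced by a preference for cheaper products. From Feige, Goldwasser, Lovász, Safra and Szegedy (1996) we take the representation of local assignments as conflicting items. From the multilayered construction of Dinur, Guruswami, Khot and Regev (2005) we take tuples that mix left and right vertices, and the device of fixing all coordinates but one.

What we add is a rule under which the conflicts of a product depend on the interval between its price tier and the consumer's type. This rule keeps every type tractable, orders the types by their purchase probabilities, and yields exactly the revenue bound of TRUNC.

## 3. Product Framing Problem

Write $[k]=\{1,\ldots,k\}$. There are $n$ products with revenues $r_i\ge0$. The page count $X\in[m]$ has rational probabilities, and we put
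$$\lambda(x)=\mathbf P[X=x],\qquad \Lambda(x)=\mathbf P[X\ge x],\qquad F(x)=\mathbf P[X\le x].$$
We assume $\Lambda(m)>0$ and write $h(x)=\lambda(x)/\Lambda(x)$ for the failure rate.

A consumer of type $x$ who sees the set $S$ buys $i\in S$ with probability $P_x(i,S)$. She yields revenue $R_x(S)=\sum_{i\in S}r_iP_x(i,S)$. A framing is a chain $\emptyset=S(0)\subseteq S(1)\subseteq\cdots\subseteq S(m)$ with $|S(x)\setminus S(x-1)|\le p$. Its revenue is $\sum_x\lambda(x)R_x(S(x))$, and the largest such revenue is $V^{\mathsf{OPT}}$. Let
$$U(x)=\max\{R_x(S):|S|\le xp\}.\tag{1}$$
The clairvoyant revenue $\mathbf E[U(X)]$ is an upper bound on $V^{\mathsf{OPT}}$.

### 3.1. Assumptions

We use the assumptions of GLTW, with B3 in its exact form.

**Assumption B1.** *If $x\le y$ and $|S|\le xp$, then $R_x(S)\le R_y(S)$.*

**Assumption B2.** *The ratio $U(x)/x$ is nonincreasing.*

**Assumption B3.** *Problem (1) can be solved in polynomial time.*

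**Assumption B4.** *The failure rate $h$ is nondecreasing (IFR).*

The types are *keen* if $P_x(i,S)\le P_y(i,S)$ for all $x\le y$ and all $i\in S\subseteq[n]$. They are *picky* if the reverse inequalities hold. Keen types satisfy B1 for every nonnegative revenue vector.

The page count is *NBUE* if $\mathbf E[X-x+1\mid X\ge x]\le\mathbf E[X]$ for all $x\in[m]$. This is weaker than B4. A choice model is *regular* if $P(i,S)\ge P(i,T)$ whenever $i\in S\subseteq T$. Every random utility model is regular.

### 3.2. Local Choice Models

**Definition 1.** A choice model is *$L$-local* if it has the following form. The products are partitioned into *categories* of size at most $L$, and they have a fixed ranking. A consumer draws an *acceptable set* from an explicitly listed distribution, and each acceptable set is empty or lies in one category. She buys the highest-ranked acceptable product that she sees, if there is one. A framing instance is $L$-local if the model of each type is $L$-local.

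These are random utility models, since we can rank the no-purchase option directly below the acceptable products. They belong to the consider-then-choose family of Aouad, Farias and Levi (2021). In our instances, all types use the same ranking, with cheaper products first.

**Lemma 1.** *Fix $L$.*

*(a) For an $L$-local model, one can maximize $\sum_{i\in S}r'_iP(i,S)$ subject to $|S|\le c$ in polynomial time, for any $c$ and any rational vector $r'$. This remains true if some products are required and others are forbidden. In particular, $L$-local instances satisfy B3.*

*(b) If $m$ is fixed and all types of an $L$-local instance use the same categories, then an optimal framing can be found in polynomial time.*

With a fixed number of pages, the difficulty of our instances therefore comes from the differences among the types' categories.

## 4. Hardness of the Framing Problem

We reduce from the following problem.

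**Definition 2 (LABEL COVER).** An instance consists of a simple bipartite graph with edge set $\mathcal E$, alphabets $\Sigma$ and $\Sigma'$, and a surjection $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $e$ if $\pi_e$ maps the label of the left endpoint to the label of the right endpoint.

**Lemma 2** (Arora et al. 1998, Feige 1998, Raz 1998). *For each $\delta>0$ there is a constant $D$ such that, among instances whose degrees and alphabet sizes are at most $D$, it is NP-hard to distinguish the following cases. In a YES instance, some labeling satisfies every edge. In a NO instance, every labeling satisfies at most $\delta|\mathcal E|$ edges.*

These instances arise from a constant number of parallel repetitions of the clause–variable game for Feige's 3SAT-5.

Our main technical result realizes any monotone revenue profile $u$. It says that it is hard to tell whether one display serves all types almost perfectly, or no display does appreciably better than serving a single type.

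**Theorem 1.** *Fix $m\ge2$, a rational $\epsilon\in(0,1]$, and a nondecreasing rational function $u:[m]\to[0,1]$. There are constants $\delta$ and $L$, and a polynomial-time map from the instances of Lemma 2 to keen $L$-local instances with $m$ pages and $p=n$, such that for every distribution of $X$:*

*(a) $u(x)\le U(x)\le u(x)+\epsilon$ for all $x\in[m]$;*

*(b) a YES instance gives $V^{\mathsf{OPT}}\ge\mathbf E[u(X)]$;*

*(c) a NO instance gives $V^{\mathsf{OPT}}\le\max_y u(y)\Lambda(y)+\epsilon$.*

*For nonincreasing $u$, the same statement holds with picky types in place of keen types and with $F(y)$ in place of $\Lambda(y)$.*

The idea can be seen with two keen types. For every edge and every pair of labels that satisfies it, we create a cheap product and an expensive product. Type 1 groups the products by left endpoint, and type 2 groups them by right endpoint.

To sell the cheap product to type 1, the retailer must use consistent labels around the left endpoint. To sell the expensive product to type 2, it must use consistent labels around the right endpoint, and these labels must match any cheap product already displayed for that edge. Type 2 buys the cheap product without checking other edges, which is what makes her keener. An edge that earns all three sales is consistent at both endpoints, so a NO instance has very few such edges.

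With $m$ types, we use $m$ price tiers and replace edges by $(m-1)$-tuples of edges. A sale from tier $s$ to type $x$ is associated with the interval between $s$ and $x$. In a NO instance, two sales with disjoint intervals almost never occur at the same tuple. Pairwise intersecting intervals have a common point $y$. Thus almost every tuple sells only tiers $s\le y$ to types $x\ge y$ for some $y$, and this gives the bound $u(y)\Lambda(y)$. Appendix A.2 contains the construction and the proof.

## 5. Approximation Thresholds for Product Framing

### 5.1. Optimality of TRUNC

The algorithm TRUNC$(y)$ solves (1) for type $y$, puts the solution on the first $y$ pages in any order, and displays nothing else. TRUNC uses the best $y$. GLTW observe that B1 gives
$$V^{\mathsf{TRUNC}}\ge\max_y U(y)\Lambda(y),\tag{2}$$
because every type $x\ge y$ sees the whole assortment and yields at least $U(y)$.

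Define
$$M(x)=\max_{y\le x}y\Lambda(y),\qquad u^*(x)=\frac{x}{M(x)},\qquad\Gamma(X)=\mathbf E[u^*(X)].$$
The function $u^*$ is the largest profile that satisfies B2 and keeps the right side of (2) at most 1.

**Proposition 1.** *Under B1 to B3, $V^{\mathsf{TRUNC}}\ge\mathbf E[U(X)]/\Gamma(X)$.*

Applying Theorem 1 to a small perturbation of $u^*$ gives the converse.

**Theorem 2.** *Fix $m\ge2$, a distribution of $X$, and $\epsilon>0$. There is a constant $L$ such that, unless P = NP, no polynomial-time algorithm earns $(1/\Gamma(X)+\epsilon)V^{\mathsf{OPT}}$ on all keen $L$-local instances that have this distribution and satisfy B1 to B3.*

### 5.2. Worst-Case Distributions

It remains to maximize $\Gamma$. For $k\ge2$, let $X_k$ be the truncated geometric variable with $m=k^2$ and $\Lambda(x)=(1-1/k)^{x-1}$. Let $z^*=3.146\ldots$ be the root of $z=2+\ln z$ that exceeds 1.

**Proposition 2.**

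*(a) Every IFR page count has $\Gamma(X)<3$. Each $X_k$ is IFR, and*
$$\Gamma(X_k)=3-\frac2k-\Big(1-\frac1k\Big)^{k^2-k+1}\longrightarrow3.$$

*(b) The supremum of $\Gamma(X)$ over all $m$ and all NBUE page counts is $z^*$.*

*(c) The maximum of $\Gamma(X)$ over all distributions on $[m]$ is $H_m$.*

The upper bound in (a) is GLTW's. Combining Propositions 1 and 2 with Theorem 2 gives the following result.

**Theorem 3.** *Under B1 to B3, the threshold is $1/3$ for IFR page counts, $1/z^*$ for NBUE page counts, and $1/H_m$ for arbitrary page counts on a fixed number $m\ge2$ of pages. TRUNC attains each threshold. For each $\epsilon>0$, the hardness holds on keen $L$-local instances in which $L$ and the number of pages are constants.*

GLTW assume NBUE when there is one choice model, and they strengthen this to IFR when there are several. Theorem 3 shows that NBUE is enough for a constant ratio in the second setting, although not for the ratio $1/3$. In contrast, B2 cannot be dropped.

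**Corollary 1.** *Under B1 and B3 alone, the threshold for a fixed distribution on $m\ge2$ pages is $1/\sum_x h(x)$. For the IFR distribution $\Lambda(x)=2^{1-x}$, it equals $2/(m+1)$.*

### 5.3. Pages of Fixed Size

Theorem 1 uses a few large pages. Large pages are unavoidable there, since enumeration solves the problem when both $m$ and $p$ are constants. The threshold $1/3$ also holds with many small pages, which includes the ranking problem $p=1$.

**Theorem 4.** *Fix $p\ge1$ and $\epsilon>0$, and let the number of pages be part of the input. There is a constant $L$ such that, unless P = NP, no polynomial-time algorithm earns $(1/3+\epsilon)V^{\mathsf{OPT}}$ on all keen $L$-local instances that have page size $p$, have a truncated geometric page count, and satisfy B1 to B4.*

## 6. Product Framing with Picky Consumers

Picky types need not satisfy B1. GLTW examine them numerically, using MNL models whose no-purchase weight grows with the page count, and they find that their algorithms perform well. We show that this behavior does not extend to all tractable random utility models.

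Assume $\lambda(1)>0$ and define
$$\Psi(X)=\sum_{y=1}^m\frac{\lambda(y)}{F(y)},\qquad \Psi'(X)=\sum_{y=1}^m\frac{y\lambda(y)}{\sum_{x\le y}x\lambda(x)}.$$

**Theorem 5.** *Fix a distribution on $m\ge2$ pages with $\lambda(1)>0$, and consider picky types that satisfy B3.*

*(a) For instances with $p\ge n$, the threshold is $1/\Psi(X)$. For each $\epsilon>0$, the hardness holds on $L$-local instances that satisfy B2, for some constant $L$.*

*(b) For any page size, if each type is regular, then a polynomial-time algorithm earns at least $\mathbf E[U(X)]/\Psi'(X)$.*

The uniform distribution on $[m]$ is IFR, and it has $\Psi=H_m$ and $\Psi'=\sum_y2/(y+1)\le2H_m$. For regular picky types under B3 with this distribution, the best ratio is therefore between $1/(2H_m)$ and $1/H_m$ unless P = NP.

Geometric page counts do not restore a constant ratio. For $X_k$ and $y\le k$, we have $\lambda(y)\ge1/(ek)$ and $F(y)\le y/k$. Hence $\Psi(X_k)\ge H_k/e$.

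## 7. Conclusion and Future Work

Under B1 to B3 and P ≠ NP, truncation has the best worst-case ratio of any polynomial-time framing algorithm, for every fixed page-count distribution. In particular, the constant $1/3$ of GLTW cannot be improved under their assumptions.

Our instances use large constant category sizes and widely spaced prices. We have not determined the thresholds for very small categories, for narrow price ranges, or for types that follow a parametric family such as MNL. The construction also relies on type dependence, so it does not address GLTW's $6/\pi^2$ guarantees for a common choice model.

## Appendix A: Collection of Proofs

### A.1. Proofs in Section 3

**Proof of Lemma 1.** The probability $P(i,S)$ depends only on the part of $S$ in the category of $i$. Each objective is therefore a sum over categories.

For (a), enumerate the at most $2^L$ permitted subsets of each category. Combine them by a dynamic program whose state is the number of products selected.

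For (b), enumerate the at most $(m+1)^L$ ways to assign the products of a category to pages or omit them. The state is the vector of page loads, which takes at most $(n+1)^m$ values. □

### A.2. Proofs in Section 4

We build the keen and picky instances together. The construction has two parameters: the constant $\delta$ of Lemma 2, and a rational tolerance $\xi\in(0,1]$. Given a LABEL COVER instance with bound $D$, set
$$K=mD^{2(m-1)},\qquad L=KD^{m-1},\qquad \eta=\frac{\xi}{K(m+1)},\qquad Q=\lceil L/\eta\rceil.$$

**Products.** A *cell* is a tuple $\omega=(e_1,\ldots,e_{m-1})\in\mathcal E^{m-1}$. Let $N$ be the number of cells. There is one product $(s,\omega,\sigma)$ for each *tier* $s\in[m]$, each cell $\omega$, and each $\sigma=(\sigma_1,\ldots,\sigma_{m-1})$ in which $\sigma_j\in\Sigma\times\Sigma'$ is a pair of labels that satisfies $e_j$.

Number the at most $K$ elements of $[m]\times(\Sigma\times\Sigma')^{m-1}$ as $1,2,\ldots$, with lower tiers first. If $(s,\sigma)$ has number $\kappa$, then product $(s,\omega,\sigma)$ has revenue, or price, $Q^\kappa$. Each cell holds at most $K$ products. Lower tiers are cheaper, and unequal prices differ by a factor of at least $Q$. Products are ranked cheapest first, with ties broken in a fixed order.

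Products $(s,\omega,\sigma)$ and $(t,\omega',\sigma')$ *disagree* if, for some $j$, the edges $e_j$ and $e'_j$ have a common endpoint to which $\sigma_j$ and $\sigma'_j$ give different labels. Disagreeing products have $\sigma\ne\sigma'$, so their prices differ. Two products in the same cell disagree exactly when $\sigma\ne\sigma'$.

**Categories and rivals.** For $s,x\in[m]$, the *$(s,x)$-address* of a cell is the tuple whose $j$th entry is
$$\begin{cases}\text{the right endpoint of }e_j, & j<\min(s,x),\\ \text{the edge }e_j, & \min(s,x)\le j<\max(s,x),\\ \text{the left endpoint of }e_j, & j\ge\max(s,x).\end{cases}$$
Write $I(s,x)=[\min(s,x),\max(s,x)]$. Since an edge determines its endpoints,
$$I(s,x)\subseteq I(t,y)\ \Longrightarrow\ \text{the $(t,y)$-address determines the $(s,x)$-address}.\tag{3}$$

A *category* of type $x$ consists of all products whose cells have a given $(x,x)$-address. It covers at most $D^{m-1}$ cells, so it has at most $L$ products.

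Let $i$ be a product of tier $s$. Its set of *rivals* $A_x(i)$ consists of the products that are cheaper than $i$, disagree with $i$, and lie in a cell with the same $(s,x)$-address as the cell of $i$. By (3), the rivals lie in the type-$x$ category of $i$. We call $i$ *$x$-unrivaled in $S$* if $i\in S$ and $A_x(i)\cap S=\emptyset$.

**Consumers.** Put $u(0)=u(m+1)=0$, and define weights as follows.

- In the keen case, $w_{sx}=u(s)-u(s-1)$ for $s\le x$, $w_{sx}=0$ for $s>x$, and $\theta_x=\eta x$.
- In the picky case, $w_{sx}=u(s)-u(s+1)$ for $s\ge x$, $w_{sx}=0$ for $s<x$, and $\theta_x=\eta(m+1-x)$.

In both cases $w_{sx}\in[0,1]$ and $\sum_sw_{sx}=u(x)$.

For each product $i$ of tier $s$, type $x$ has two consumer segments. The first has acceptable set $\{i\}\cup A_x(i)$ and probability $w_{sx}/(Nr_i)$. The second has acceptable set $\{i\}$ and probability $\theta_x/(Nr_i)$. These probabilities sum to at most $KN\cdot2/(NQ)\le1$. The remaining probability goes to the empty set.

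Each type is thus $L$-local. For fixed $m$, $u$ and $\delta$, the construction takes time polynomial in $|\mathcal E|$ and in the encoding length of $\xi$.

**Lemma 3.** *For every product $i\in S$ of tier $s$,*
$$Nr_iP_x(i,S)=w_{sx}\,\mathbf 1\{A_x(i)\cap S=\emptyset\}+\theta_x+\zeta\quad\text{for some }\zeta\in[0,\eta].\tag{4}$$
*The types are keen in the first case and picky in the second.*

*Proof.* The first segment of $i$ buys $i$ exactly when no rival is displayed. The second segment always buys $i$. These give the first two terms of (4).

Any other buyer of $i$ belongs to the first segment of a product $i'$ with $i\in A_x(i')$. There are at most $L$ such products, and each has $r_{i'}\ge Qr_i$. Their contribution to the left side of (4) is at most $L/Q\le\eta$.

For the second claim, let $y=x+1$ in the keen case and $y=x-1$ in the picky case, with $x,y\in[m]$. Then $\theta_y=\theta_x+\eta$. If $w_{sx}>0$, then $w_{sy}=w_{sx}$ and $I(s,x)\subseteq I(s,y)$, so (3) gives $A_y(i)\subseteq A_x(i)$. Hence the first term of (4) does not decrease when we pass from $x$ to $y$. The second term increases by $\eta$, and the third decreases by at most $\eta$. Therefore $P_x(i,S)\le P_y(i,S)$. □

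Let $s(i)$ be the tier of $i$, and define
$$\Phi_x(S)=\frac1N\sum_{i\text{ is $x$-unrivaled in }S}w_{s(i)x}.$$
There are at most $KN$ products, and $\theta_x+\zeta\le(m+1)\eta$. Summing (4) gives
$$\Phi_x(S)\le R_x(S)\le\Phi_x(S)+\xi.\tag{5}$$

**Lemma 4.** *For each type $x$, we have $\Phi_x(S)\le u(x)$ for all $S$, with equality for some set of $mN$ products. In a YES instance, a single set $S^*$ of $mN$ products gives equality for every $x$.*

*Proof.* Two distinct products of the same tier and cell disagree, so the cheaper one is a rival of the other. Each tier of each cell therefore has at most one $x$-unrivaled product in $S$. This gives $\Phi_x(S)\le\sum_sw_{sx}=u(x)$.

Now fix a category of type $x$, with address $(v_1,\ldots,v_{m-1})$. Its cells are the tuples in which each $e_j$ is incident to $v_j$. For each $j$, we label $v_j$ and its neighbors so that all edges at $v_j$ are satisfied. To do so, label $v_j$ arbitrarily, and label each neighbor by an image or a preimage under the map of the connecting edge. This is possible because the graph is simple and the maps are surjective.

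These labels determine one $\sigma(\omega)$ for each cell $\omega$ of the category. Select the products $(s,\omega,\sigma(\omega))$ for all $s\in[m]$. No two of them disagree. Doing this in every category selects $mN$ products. All are $x$-unrivaled, because rivals lie in the same category. Hence $\Phi_x=u(x)$ for this set.

In a YES instance, use one satisfying labeling in every coordinate of every cell. No two products of the resulting set $S^*$ disagree, so $\Phi_x(S^*)=u(x)$ for all $x$. □

**Lemma 5.** *In a NO instance, every chain $S(1)\subseteq\cdots\subseteq S(m)$, whatever the sizes of its sets, and every distribution $\lambda$ satisfy*
$$\sum_x\lambda(x)R_x(S(x))\le W+m^4\delta+\xi.$$
*Here $W=\max_yu(y)\Lambda(y)$ in the keen case and $W=\max_yu(y)F(y)$ in the picky case.*

*Proof.* Say that the pair $(s,x)$ *succeeds* at a cell $\omega$ if some product of tier $s$ in $\omega$ is $x$-unrivaled in $S(x)$. As shown in the proof of Lemma 4, this product is unique. Thus
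$$\sum_x\lambda(x)\Phi_x(S(x))=\frac1N\sum_\omega\ \sum_{(s,x)\text{ succeeds at }\omega}\lambda(x)w_{sx}.\tag{6}$$
Call a cell *bad* if two pairs with disjoint intervals succeed at it. We first show that at most $m^4\delta N$ cells are bad.

Fix pairs $(s,x)$ and $(t,y)$ with $\max(s,x)<\min(t,y)$, and let $j=\max(s,x)\in[m-1]$. Let $\mathcal B$ be the set of cells at which both pairs succeed.

Take $\omega\in\mathcal B$, and let $(s,\omega,\sigma)$ and $(t,\omega,\sigma')$ be the two unrivaled products. The first belongs to $S(y)$ because $x<y$. It is cheaper than the second because $s<t$. If $\sigma\ne\sigma'$, it would be a type-$y$ rival of the second, which is impossible. So $\sigma=\sigma'$, and we denote this common value by $\sigma(\omega)$.

Next fix all coordinates of the cell except the $j$th. The remaining cells correspond to the edges $e\in\mathcal E$, and we write them as $\omega_e$. Let $\mathcal F=\{e:\omega_e\in\mathcal B\}$. Each $e\in\mathcal F$ carries the satisfying pair of labels $\sigma_j(\omega_e)$. Consider two edges $e,e'\in\mathcal F$.

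- Suppose that they share a left endpoint. Since $j\ge\max(s,x)$, the cells $\omega_e$ and $\omega_{e'}$ have the same $(s,x)$-address. The products $(s,\omega_e,\sigma(\omega_e))$ and $(s,\omega_{e'},\sigma(\omega_{e'}))$ are both $x$-unrivaled in $S(x)$. If they disagreed, the cheaper one would be a rival of the other. So they give the same label to the shared endpoint.
- Suppose that they share a right endpoint. Since $j<\min(t,y)$, the two cells have the same $(t,y)$-address. The same argument, applied to their $y$-unrivaled products of tier $t$ in $S(y)$, shows that they give the same label to the shared endpoint.

The pairs $\sigma_j(\omega_e)$, $e\in\mathcal F$, therefore extend to one labeling of the graph, and it satisfies every edge of $\mathcal F$. Hence $|\mathcal F|\le\delta|\mathcal E|$. Summing over the fixed coordinates gives $|\mathcal B|\le\delta N$. There are at most $m^4$ choices of the two pairs, which proves the bound on bad cells.

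At a bad cell, the inner sum in (6) is at most $\sum_x\lambda(x)u(x)\le1$. At any other cell, the intervals of the successful pairs intersect pairwise. If there is no successful pair, the inner sum is zero. Otherwise, the largest left endpoint $c$ of these intervals belongs to all of them.

In the keen case, every successful pair of positive weight then has $s\le c\le x$. The inner sum is at most
$$\sum_{x\ge c}\lambda(x)\sum_{s\le c}\big(u(s)-u(s-1)\big)=\Lambda(c)u(c).$$
In the picky case, every such pair has $x\le c\le s$. The inner sum is at most
$$\sum_{x\le c}\lambda(x)\sum_{s\ge c}\big(u(s)-u(s+1)\big)=F(c)u(c).$$
Thus (6) is at most $W+m^4\delta$, and (5) completes the proof. □

**Proof of Theorem 1.** Take $\delta=\epsilon/(2m^4)$, $\xi=\epsilon/2$ and $p=n$. Lemma 3 shows that the types are keen or picky, as required. Part (a) follows from Lemma 4 and (5). For (b), put $S^*$ on the first page and display nothing else. Part (c) is Lemma 5. □

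### A.3. Proofs in Section 5

**Lemma 6.** *The function $u^*$ is nondecreasing, and $u^*(x)/x$ is nonincreasing. Also $u^*(1)=1$, $u^*(x)\le x$, and $u^*(x)\Lambda(x)\le1$.*

*Proof.* The function $M$ is nondecreasing, with $M(1)=1$ and $M(x)\ge x\Lambda(x)$. This gives every claim except the first. For the first, note that
$$(x+1)\Lambda(x+1)\le(x+1)\Lambda(x)\le\frac{x+1}{x}M(x).$$
Hence $M(x+1)\le\frac{x+1}{x}M(x)$. □

**Proof of Proposition 1.** Let $v=\max_yU(y)\Lambda(y)$. For $y\le x$, Assumption B2 gives
$$U(x)\le\frac{xU(y)}{y}\le\frac{xv}{y\Lambda(y)}.$$
Minimizing over $y\le x$ gives $U(x)\le v\,u^*(x)$. Take expectations and apply (2). □

**Proof of Theorem 2.** Choose a rational $\beta\in(0,1]$ with $2\beta<\epsilon$, and set
$$\tau=\frac{\beta}{m+1},\qquad u(x)=\frac{u^*(x)}{m+1}+\tau\quad(x\in[m]).\tag{7}$$
By Lemma 6, $u$ is nondecreasing with values in $[0,1]$, and
$$(x+1)u(x)-xu(x+1)\ge\tau\qquad(1\le x<m).\tag{8}$$

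Apply Theorem 1 with error $\tau/m$. The instances are keen and $L$-local, so B1 and B3 hold. By (8) and Theorem 1(a),
$$(x+1)U(x)-xU(x+1)\ge\tau-x\tau/m\ge0.$$
So B2 holds in both the YES and the NO case.

A YES instance has $V^{\mathsf{OPT}}\ge\Gamma(X)/(m+1)$. Since $u^*(y)\Lambda(y)\le1$, a NO instance has $V^{\mathsf{OPT}}\le(1+2\beta)/(m+1)$.

As $\Gamma(X)\ge1$, an algorithm with ratio $1/\Gamma(X)+\epsilon$ earns at least $(1+\epsilon)/(m+1)$ on a YES instance. This exceeds the optimum of any NO instance. The revenue of its framing can be computed in polynomial time, so the algorithm distinguishes the two cases of Lemma 2. □

**Proof of Proposition 2.**

(a) The upper bound is the calculation in the proof of GLTW's Theorem 4, which we include for completeness. Let $b$ be the largest maximizer of $x\Lambda(x)$. We have $M(x)\ge x\Lambda(x)$ for $x<b$ and $M(x)=b\Lambda(b)$ for $x\ge b$. Therefore
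$$\Gamma(X)\le\sum_{x<b}h(x)+\frac{\mathbf E[X\mid X\ge b]}{b}.\tag{9}$$
The choice of $b$ gives $h(b)>1/(b+1)$, and it gives $h(b-1)\le1/b$ if $b>1$. Under IFR, the sum in (9) is thus at most $(b-1)/b$, and $\mathbf E[X\mid X\ge b]\le b-1+1/h(b)\le2b$. Hence $\Gamma(X)<3$.

For $X_k$, put $q=1-1/k$. The failure rate is $1/k$ below $m$ and is 1 at $m$, so $X_k$ is IFR. The sequence $xq^{x-1}$ is nondecreasing up to $x=k$ and decreasing afterward. Thus (9) is an equality with $b=k$. Substituting
$$\mathbf E[X_k\mid X_k\ge k]=k-1+k\big(1-q^{m-k+1}\big)$$
gives the stated formula.

(b) Put $u^*(0)=0$. Since $\Lambda(x)\le1/u^*(x)$, every $k\in[m]$ satisfies
$$\mathbf E[u^*(\min(X,k))]=\sum_{x\le k}\Lambda(x)\big(u^*(x)-u^*(x-1)\big)\le\sum_{x\le k}\Big(1-\frac{u^*(x-1)}{u^*(x)}\Big)\le1+\ln u^*(k).\tag{10}$$
This is the usual equal-revenue estimate; compare Berbeglia and Joret (2020).

Let $X$ be NBUE with mean $\mu$. Set $k=\lfloor\mu\rfloor$, $a=M(k)$ and $z=u^*(k)=k/a\ge1$. The NBUE condition at $k$ gives
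$$\mathbf E[(X-k)^+]\le(\mu-1)\Lambda(k)\le k\Lambda(k)\le a.$$
For $x\le k$ we have $\Lambda(x)\le\min(1,a/x)$. Hence
$$k\le\mu=\sum_{x\le k}\Lambda(x)+\mathbf E[(X-k)^+]\le\int_0^k\min(1,a/t)\,dt+a=a(2+\ln z).$$
Thus $z\le2+\ln z$. Since $z-\ln z$ is increasing on $[1,\infty)$, we obtain $z\le z^*$.

For $x>k$ we have $u^*(x)-u^*(k)\le(x-k)/a$. Together with (10), this gives
$$\Gamma(X)\le1+\ln z+\frac{\mathbf E[(X-k)^+]}{a}\le2+\ln z^*=z^*.$$

To see that the bound is sharp, fix $\alpha\in(1/z^*,1)$. For a large integer $k$, let $a=\lceil\alpha k\rceil$, $m=k^2$, and
$$\Lambda(x)=\begin{cases}\min(1,a/x), & x\le k,\\ (a/k)(1-1/k)^{x-k}, & k<x\le m.\end{cases}$$
As $k\to\infty$, the mean $\mu$ satisfies $\mu/k\to\alpha(2+\ln(1/\alpha))$. This expression is increasing in $\alpha\in(0,1]$ and equals 1 at $\alpha=1/z^*$. So $\mu\ge k$ for large $k$.

The failure rate is at least $1/k$ at every $x\ge a$. For those $x$, we get $\mathbf E[X-x+1\mid X\ge x]\le k\le\mu$. For $x<a$, this conditional mean is $\mu-x+1\le\mu$. Thus $X$ is NBUE.

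Finally, $X\ge a$ with probability 1, and $M(x)=a$ for $x\ge a$. Hence $\Gamma(X)=\mu/a\to2+\ln(1/\alpha)$. Letting $\alpha$ decrease to $1/z^*$ gives the limit $z^*$.

(c) Lemma 6 gives $1-u^*(x-1)/u^*(x)\le1/x$. The first inequality in (10), with $k=m$, then gives $\Gamma(X)\le H_m$. If $\Lambda(x)=1/x$, then $M\equiv1$ and $\Gamma(X)=\mathbf E[X]=H_m$. □

**Proof of Theorem 3.** The guarantees follow from Proposition 1 and the upper bounds in Proposition 2. For hardness, fix $\epsilon>0$. By Proposition 2, the relevant class contains a rational distribution for which $1/\Gamma(X)$ is within $\epsilon/2$ of the claimed threshold. Apply Theorem 2 to this distribution with error $\epsilon/2$. □

**Proof of Corollary 1.** Inequality (2) gives $U(x)\le V^{\mathsf{TRUNC}}/\Lambda(x)$. Hence $\mathbf E[U(X)]\le V^{\mathsf{TRUNC}}\sum_xh(x)$.

For hardness, apply Theorem 1 with $u(x)=\Lambda(m)/\Lambda(x)$ and an arbitrarily small error $\epsilon'$. The optimum is at least $\Lambda(m)\sum_xh(x)$ in a YES instance and at most $\Lambda(m)+\epsilon'$ in a NO instance. For $\Lambda(x)=2^{1-x}$, we have $\sum_xh(x)=(m+1)/2$. □

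**Proof of Theorem 4.** We stretch each page of the earlier construction into a block of pages, and we interpolate between the types in order to preserve B2.

Fix $k\ge2$ and a rational $\beta\in(0,1]$. Let $m=k^2$. Let $\Lambda$, $M$ and $u^*$ be those of $X_k$, and define $\tau$ and $u$ by (7), with $u(0)=0$. Use the keen construction of Appendix A.2 with
$$\delta=\tau/m^4,\qquad J=mN,\qquad \xi=\tau/(mJ).$$
This is well defined because $N$ does not depend on $\xi$. The bound $L$ is a constant, and $Q$ is polynomially bounded. We refer to the $m$ types of this construction as *levels*.

The new instance has $mJ$ pages of size $p$. Type $x\in[mJ]$ has level $\ell=\lceil x/J\rceil$. She follows the model of level $\ell$, except that the weight $w_{\ell\ell}$ is multiplied by
$$f_x=\begin{cases}1, & \ell=1,\\ x/J-(\ell-1), & \ell\ge2.\end{cases}$$
The probability removed in this way goes to the empty acceptable set.

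The page count $X'$ has $\mathbf P[X'\ge x]=\rho^{x-1}$ for $x\in[mJ]$. We choose a rational $\rho\in(0,1)$ with $|\rho^J-(1-1/k)|\le\tau/m$. The map $\rho\mapsto\rho^J$ is $J$-Lipschitz on $[0,1]$, so such a $\rho$ can be found on a grid of polynomial size. The level $Y=\lceil X'/J\rceil$ has $\mathbf P[Y\ge\ell]=\rho^{J(\ell-1)}$, and therefore
$$\big|\mathbf P[Y\ge\ell]-\Lambda(\ell)\big|\le\tau\qquad(\ell\in[m]).\tag{11}$$

*The assumptions.* The instance is $L$-local and $X'$ is truncated geometric, so B3 and B4 hold.

Within a level, the segment probabilities are nondecreasing in $x$. Between levels $\ell-1$ and $\ell$, the proof of Lemma 3 applies unchanged, because tier $\ell$ has weight zero at level $\ell-1$. The types are therefore keen, and B1 holds.

To check B2, let $\hat U(x)$ denote the value of (1) in the new instance. Types $1,\ldots,J$ share one regular model. For a single regular model, the optimal revenue per page is nonincreasing (Davis et al. 2015; Lemma 2 of GLTW). Thus $\hat U(x)/x$ is nonincreasing on $[J]$.

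For $x\ge J$, the capacity $xp$ is at least $mN$. Lemma 4 and (5), applied with the modified weights, give
$$\hat u(x)\le\hat U(x)\le\hat u(x)+\xi,\qquad\text{where }\hat u(x)=u(\ell-1)+f_x\big(u(\ell)-u(\ell-1)\big).$$
For $\ell\ge2$, the function $\hat u$ is affine on $[(\ell-1)J,\ell J]$. Its intercept is $\ell u(\ell-1)-(\ell-1)u(\ell)$, which is at least $\tau$ by (8). Hence, for $J\le x<mJ$,
$$(x+1)\hat U(x)-x\hat U(x+1)\ge\tau-x\xi\ge0.$$
This proves B2.

*NO instances.* Take any framing. A type $x$ of level $\ell$ yields at most $R_\ell(S(x))$, where $R_\ell$ is the unmodified revenue function of that level. In each level $\ell$, choose a type $x_\ell$ that maximizes $R_\ell(S(x))$. The sets $S(x_1)\subseteq\cdots\subseteq S(x_m)$ form a chain.

Apply Lemma 5 to this chain and to the distribution of $Y$. Using (7) and (11), we obtain
$$V^{\mathsf{OPT}}\le\max_\ell u(\ell)\,\mathbf P[Y\ge\ell]+2\tau\le\max_\ell u(\ell)\Lambda(\ell)+3\tau\le\frac{1+4\beta}{m+1}.$$

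*YES instances.* Put the $J$ products of $S^*$ in the first $J$ slots, and display nothing else. A consumer of level $\ell\ge2$ sees all of $S^*$ and yields at least $u(\ell-1)$. The increments of $u$ are nonnegative and sum to at most 1, so (11) gives
$$V^{\mathsf{OPT}}\ge\mathbf E[u(Y-1)]\ge\mathbf E[u(X_k-1)]-\tau.$$
With $u^*(0)=0$, Lemma 6 gives $u^*(\ell-1)\ge u^*(\ell)-1/M(\ell)$. Moreover,
$$\mathbf E\Big[\frac1{M(X_k)}\Big]=\sum_{\ell<k}\frac{h(\ell)}{\ell}+\frac1k=\frac{H_{k-1}+1}{k}.$$
Consequently,
$$V^{\mathsf{OPT}}\ge\frac{\Gamma(X_k)-(H_{k-1}+1)/k-\beta}{m+1}.$$

By Proposition 2(a), the ratio of the NO bound to the YES bound tends to $1/3$ as $k\to\infty$ and $\beta\to0$. Choose constants $k$ and $\beta$ for which the YES bound is positive and this ratio is below $1/3+\epsilon$. An algorithm with ratio $1/3+\epsilon$ would then distinguish the two cases of Lemma 2. □
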